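# Strong Duality for Nonlinear Minimax Location Problems via a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong duality theorem and the optimality conditions of Wanka and Wilfer for single minimax location problems with set-up costs. The feasible set is convex, distances are gauges of convex neighbourhoods of the origin, and the costs are non-negative, convex, non-decreasing functions of these distances. One hyperplane, which separates a product of strict epigraphs from a shifted diagonal, supplies all variables of an optimal dual solution. The optimality conditions are the equality cases of weak duality. No other duality theorem, conjugate calculus or regularity condition is used, and the proof is valid in any real Hausdorff topological vector space.

**Key words:** Conjugate Duality, Separation Theorem, Gauges, Minimax Location Problems, Set-up Costs, Optimality Conditions.

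## 1 Introduction

A minimax location problem asks where to place a facility so that the largest cost of serving one of finitely many clients is as small as possible. Conjugate duality for location models was developed, among others, in [1] and [13]. Wanka and Wilfer [15] treated a general version in Fréchet spaces, with a convex constraint, gauge distances, nonlinear convex costs and set-up costs. Their main result consists of a strong duality theorem and the accompanying optimality conditions [15, Theorems 3.1 and 3.2].

The proof in [15] writes the objective as a composition of three maps and invokes the duality theory of [14], after checking a regularity condition involving strong quasi relative interiors. It also needs the conjugate of a gauge, and the conjugate and biconjugate of a maximum of costs. These are obtained from two further applications of Lagrange duality, a composition formula and the Fenchel–Moreau theorem. Conjugate duality was later applied to models with minimal time functions in [6] and [16]. Recently, optimality conditions for related unconstrained problems in normed spaces were derived from subdifferential chain rules in [2] and [7]. Such conditions refer to a given minimizer, whereas the duality theorem also covers problems that have none. One could also assemble a proof from Fenchel duality, the formula for the conjugate of a maximum (see [5], [9]) and the formula for the conjugate of a function of a gauge.

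In this note we prove both theorems without these intermediate results. We separate the product of the strict epigraphs of the $n$ costs from a copy of the feasible set placed at the optimal level. Evaluating the separating inequality on the multiples of the unit balls then produces the dual objective function. The resulting dual solution already has the two normalizations required in the optimality conditions, so these need no separate argument.

The ingredients are classical. Separation of epigraphs is the usual proof of Fenchel's theorem [10, Theorem 31.1], and it is applied systematically to conjugate calculus in [8]. Separation in a product space is familiar from the theorems of Fan, Glicksberg and Hoffman [4] and of Dubovitskii and Milyutin [3]. Maximizing first over directions and then over radii is the calculation behind [10, Theorem 15.3]. Reading optimality conditions from a vanishing duality gap is standard and is also done in [15]. Our contribution is only the arrangement of these ideas into one direct argument.

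Section 2 fixes the notation and states the separation theorem. Section 3 contains the proof of the main result and its Hilbert space form. Section 4 deduces the statements for linear costs.

## 2 Preliminaries

### 2.1 Notation and separation

Throughout, $X$ is a real Hausdorff topological vector space, for instance a Fréchet space, and $X^*$ is its topological dual. The support function of $S\subseteq X$ is $\sigma_S(z^*):=\sup_{x\in S}\langle z^*,x\rangle$. We shall apply the following theorem once (see [11, Theorem 3.4(a)]).

**Theorem 2.1.** *(separation) Let $A$ and $B$ be disjoint non-empty convex subsets of a real Hausdorff topological vector space, with $A$ open. Then some continuous linear functional $\ell$ satisfies $\ell(a)<\ell(b)$ for all $a\in A$ and $b\in B$.*

### 2.2 Gauges and cost functions

Let $C\subseteq X$ be convex with $0\in\operatorname{int}C$. Its gauge and dual gauge are
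$$\gamma_C(y):=\inf\{\rho>0: y\in\rho C\},\qquad \gamma_{C^0}(z^*):=\sigma_C(z^*).$$
The gauge is finite and sublinear. It is continuous, since it is at most $\varepsilon$ on the neighbourhood $\varepsilon C$ of the origin. By definition,
$$\gamma_C(\rho c)\le\rho\qquad(c\in C,\ \rho\ge0).\tag{1}$$
As $C$ is absorbing, $\gamma_{C^0}(z^*)\in(0,+\infty]$ for $z^*\ne0$. Moreover, for $t\in\mathbb R_+$,
$$\gamma_{C^0}(z^*)\le t\quad\Longrightarrow\quad\langle z^*,y\rangle\le t\,\gamma_C(y)\quad(y\in X),\tag{2}$$
because $y\in\rho C$ gives $\langle z^*,y\rangle\le t\rho$.

By a *cost function* we mean a convex non-decreasing function $h:\mathbb R_+\to\mathbb R_+$, extended by $+\infty$ to the negative numbers. Its conjugate is
$$h^*(\tau)=\sup_{\rho\ge0}\{\tau\rho-h(\rho)\}\in(-\infty,+\infty].\tag{3}$$
The function $\rho\mapsto h(\max\{\rho,0\})$ is finite, convex and non-decreasing on $\mathbb R$, and hence continuous. Therefore $h\circ\gamma_C$ is finite, convex and continuous on $X$.

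## 3 Duality for nonlinear costs with set-up terms

### 3.1 Convex constraints and gauge distances

Suppose that

- $S\subseteq X$ is non-empty and convex,
- $C_i\subseteq X$ is convex with $0\in\operatorname{int}C_i$,
- $h_i$ is a cost function, $p_i\in X$ and $a_i\ge0$,

for $i=1,\dots,n$. This includes the setting of [15], where in addition $X$ is a Fréchet space, $S$ and the $C_i$ are closed, and the $p_i$ are distinct. The location problem is
$$(P)\qquad \inf_{x\in S}F(x),\qquad F(x):=\max_{1\le i\le n}\{h_i(\gamma_{C_i}(x-p_i))+a_i\}.$$
Its optimal value $v(P)$ is finite, since $F$ is finite and non-negative. It need not be attained.

The dual problem is that of [15, (21)], whose variables $z_i^{0*}$ and $z_i^{1*}$ we call $t_i$ and $z_i^*$. A tuple $u=(\lambda,t,z^*,I,R)$, with $(\lambda,t,z^*)\in\mathbb R_+^n\times\mathbb R_+^n\times(X^*)^n$ and $I\subseteq R\subseteq\{1,\dots,n\}$, is *feasible* if
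$$\begin{gathered}
\lambda_r>0\ \ (r\in R),\qquad \lambda_r=0\ \ (r\notin R),\qquad \sum_{r\in R}\lambda_r\le1,\\
t_i>0,\ \ \gamma_{C_i^0}(z_i^*)\le t_i\ \ (i\in I),\qquad t_i=0,\ \ z_i^*=0\ \ (i\notin I).
\end{gathered}$$
With
$$H(u):=\sum_{r\in R}\lambda_r\left[h_r^*\!\left(\frac{t_r}{\lambda_r}\right)-a_r\right],\qquad
\Phi(u):=\inf_{x\in S}\sum_{i\in I}\langle z_i^*,x-p_i\rangle-H(u),$$
the dual problem reads
$$(D)\qquad \sup\{\Phi(u): u\text{ feasible}\}.$$

Weak duality is immediate. Let $x\in S$, let $u$ be feasible, and put $d_i:=\gamma_{C_i}(x-p_i)$. Then
$$\begin{aligned}
F(x)&\ \ge\ \sum_{r\in R}\lambda_r[h_r(d_r)+a_r]&&\text{(4a)}\\
&\ \ge\ \sum_{i\in I}t_id_i-H(u)&&\text{(4b)}\\
&\ \ge\ \sum_{i\in I}\langle z_i^*,x-p_i\rangle-H(u)\qquad&&\text{(4c)}\\
&\ \ge\ \Phi(u).&&\text{(4d)}
\end{aligned}$$
Here (4a) holds because $F(x)\ge0$ and $\sum_r\lambda_r\le1$. Step (4b) is the sum over $r\in R$ of the inequalities $\lambda_rh_r(d_r)\ge t_rd_r-\lambda_rh_r^*(t_r/\lambda_r)$ given by (3), where $t_r=0$ for $r\notin I$. Step (4c) is (2), applied to each $i\in I$, and (4d) is the definition of $\Phi$. Thus $v(P)\ge v(D)$.

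**Theorem 3.1.** *(strong duality) Under the above assumptions $v(P)=v(D)$, and $(D)$ has an optimal solution satisfying*
$$\sum_{r\in R}\lambda_r=1\qquad\text{and}\qquad t_i=\gamma_{C_i^0}(z_i^*),\quad i=1,\dots,n.\tag{5}$$

**Proof.** Write $v:=v(P)$ and consider in $(X\times\mathbb R)^n$ the non-empty convex sets
$$A:=\prod_{i=1}^n\{(y_i,s_i): h_i(\gamma_{C_i}(y_i))+a_i<s_i\},\qquad B:=\{(x-p_i,\,v)_{i=1}^n: x\in S\}.$$
The set $A$ is open. It does not meet $B$, since a common point would give an $x\in S$ with $F(x)<v$. By Theorem 2.1 there are $z_i^*\in X^*$ and $\lambda_i\in\mathbb R$ such that
$$\sum_{i=1}^n\big[\langle z_i^*,y_i\rangle-\lambda_is_i\big]<\sum_{i=1}^n\big[\langle z_i^*,x-p_i\rangle-\lambda_iv\big]\tag{6}$$
for all $(y_i,s_i)_{i=1}^n\in A$ and $x\in S$.

The pairs $(y_i,s_i)$ vary independently, so each summand on the left is bounded above. Letting $s_i\to+\infty$ shows that $\lambda_i\ge0$. If $\lambda_i=0$, then $z_i^*$ is bounded above on all of $X$, and so $z_i^*=0$. As (6) is strict, the $\lambda_i$ cannot all vanish, and we rescale so that $\sum_i\lambda_i=1$. Define
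$$t_i:=\gamma_{C_i^0}(z_i^*),\qquad I:=\{i:z_i^*\ne0\}=\{i:t_i>0\},\qquad R:=\{i:\lambda_i>0\}\supseteq I.$$

For each $r\in R$ take any $c_r\in C_r$ and $\rho_r\ge0$. By (1) and the monotonicity of $h_r$, we may insert $y_r=\rho_rc_r$ in (6) and let $s_r$ decrease to $h_r(\rho_r)+a_r$. This gives
$$v+\sum_{r\in R}\big[\rho_r\langle z_r^*,c_r\rangle-\lambda_rh_r(\rho_r)-\lambda_ra_r\big]\le\inf_{x\in S}\sum_{i\in I}\langle z_i^*,x-p_i\rangle.\tag{7}$$
The choice $\rho_r=1$ shows that each $t_r$ is finite. Hence $u:=(\lambda,t,z^*,I,R)$ is feasible and satisfies (5).

Now take the supremum in (7), first over the $c_r$ and then over the $\rho_r$. The first turns $\langle z_r^*,c_r\rangle$ into $t_r$. By (3), the second turns the left-hand side into $v+H(u)$. Thus $\Phi(u)\ge v$, and weak duality completes the proof. □

**Theorem 3.2.** *(optimality conditions) (a) If $\bar x\in S$ solves $(P)$, then $(D)$ has an optimal solution $u=(\lambda,t,z^*,I,R)$ such that, with $d_i:=\gamma_{C_i}(\bar x-p_i)$,*

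*(i)* $\displaystyle F(\bar x)=\sum_{i\in I}t_id_i-\sum_{r\in R}\lambda_r\left[h_r^*\!\left(\frac{t_r}{\lambda_r}\right)-a_r\right]=\sum_{r\in R}\lambda_r[h_r(d_r)+a_r]$,

*(ii)* $\lambda_rh_r^*(t_r/\lambda_r)+\lambda_rh_r(d_r)=t_rd_r$ *for* $r\in R$,

*(iii)* $t_id_i=\langle z_i^*,\bar x-p_i\rangle$ *for* $i\in I$,

*(iv)* $\sum_{i\in I}\langle z_i^*,\bar x\rangle=-\sigma_S\big(-\sum_{i\in I}z_i^*\big)$,

*(v)* $F(\bar x)=h_r(d_r)+a_r$ *for* $r\in R$,

*(vi)* $\sum_{r\in R}\lambda_r=1$, $\lambda_r>0$ *for* $r\in R$, $\lambda_r=0$ *for* $r\notin R$, $t_i>0$ *for* $i\in I$, *and* $t_i=0$ *for* $i\notin I$,

*(vii)* $\gamma_{C_i^0}(z_i^*)=t_i$ *for* $i\in I$, *and* $z_i^*=0$ *for* $i\notin I$.

*(b) Conversely, suppose that $\bar x\in S$, $(\lambda,t,z^*)\in\mathbb R_+^n\times\mathbb R_+^n\times(X^*)^n$ and $I\subseteq R\subseteq\{1,\dots,n\}$ satisfy (i)–(vii). Then $\bar x$ solves $(P)$, $u=(\lambda,t,z^*,I,R)$ solves $(D)$, and $v(P)=v(D)$.*

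**Proof.** (a) Take the solution $u$ of Theorem 3.1. Conditions (vi) and (vii) are its feasibility together with (5). Since $F(\bar x)=\Phi(u)$, all of (4a)–(4d) are equalities between finite numbers at $x=\bar x$. Equality in (4a) and (4b) is (i), and equality in (4d) is (iv). As $\sum_r\lambda_r=1$, each of (4a), (4b) and (4c) is a sum of termwise inequalities, all of which must be tight. This yields (v), (ii) and (iii), respectively.

(b) By (vi) and (vii), $u$ is feasible. By (i), (iii) and (iv), $F(\bar x)=\Phi(u)$. The claim follows from weak duality. □

**Remark 3.1.** The sign of the $a_i$ mattered only in (4a), and there it is irrelevant when $\sum_r\lambda_r=1$. The value $v(P)\ge\min_i a_i$ is finite in any case. Both theorems therefore hold, with the same proofs, for arbitrary $a_i\in\mathbb R$, provided the dual constraint $\sum_r\lambda_r\le1$ is replaced by $\sum_r\lambda_r=1$. This recovers [15, Remark 3.2].

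**Remark 3.2.** In the preprint version of [15], the equalities in (vi) and (vii) are obtained by cancelling the factors $v(P)$ and $d_i$. These factors may vanish, and then not every dual solution has the stated properties.

For example, let $n=2$, $X=S=\mathbb R$, $C_i=[-1,1]$, $h_i(\rho)=\rho$, $(p_1,p_2)=(0,1)$ and $(a_1,a_2)=(2,0)$, so that $v(P)=2$. The tuple with $\lambda=t=(1,0)$, $z^*=(0,0)$ and $I=R=\{1\}$ is dual optimal but violates (vii). Part (a) only asserts the existence of a suitable dual solution, and (5) provides one in these degenerate cases too.

### 3.2 The unconstrained Hilbert space case

Let $S=X=\mathcal H$ be a real Hilbert space, identified with its dual, and let every $C_i$ be the closed unit ball. All gauges and dual gauges then equal the norm. The infimum in $\Phi$ is $-\sum_{i\in I}\langle z_i^*,p_i\rangle$ if $\sum_{i\in I}z_i^*=0$, and $-\infty$ otherwise. Theorems 3.1 and 3.2 thus specialize to [15, Theorems 3.3 and 3.4].

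**Corollary 3.1.** *In this setting,*
$$\inf_{x\in\mathcal H}\max_{1\le i\le n}\{h_i(\|x-p_i\|)+a_i\}=\max\Big\{-\sum_{i\in I}\langle z_i^*,p_i\rangle-H(u):\ u\text{ feasible},\ \sum_{i\in I}z_i^*=0\Big\},$$
*and Theorem 3.2 holds with (iv) replaced by $\sum_{i\in I}z_i^*=0$.*

## 4 Duality for linear costs without set-up terms

We return to the spaces and sets of Section 3.1 and take $h_i(\rho)=\rho$ on $\mathbb R_+$ and $a_i=0$, so that $F(x)=\max_i\gamma_{C_i}(x-p_i)$. The reduced dual problem of [15, (32)] can be written as
$$(\widetilde D)\qquad\sup\Big\{\inf_{x\in S}\sum_{i=1}^n\langle z_i^*,x-p_i\rangle:\ z^*\in(X^*)^n,\ \sum_{i=1}^n\gamma_{C_i^0}(z_i^*)\le1\Big\}.$$

**Theorem 4.1.** *(strong duality) In the linear case $v(P)=v(\widetilde D)$, and $(\widetilde D)$ has an optimal solution.*

**Proof.** For $x\in S$ and feasible $z^*$, (2) gives
$$F(x)\ge\sum_{i=1}^n\gamma_{C_i^0}(z_i^*)\,\gamma_{C_i}(x-p_i)\ge\sum_{i=1}^n\langle z_i^*,x-p_i\rangle,\tag{8}$$
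whence $v(P)\ge v(\widetilde D)$. Here $h_i^*(\tau)$ equals $0$ for $\tau\le1$ and $+\infty$ otherwise. The solution $u$ of Theorem 3.1 has a finite value, so $H(u)=0$ and $\gamma_{C_i^0}(z_i^*)=t_i\le\lambda_i$ for all $i$. Its component $z^*$ is therefore feasible for $(\widetilde D)$ and has value $v(P)$. □

**Theorem 4.2.** *(optimality conditions) In the linear case, suppose that $v(P)>0$. A point $\bar x\in S$ solves $(P)$ if and only if there is $z^*\in(X^*)^n$ such that, with $I:=\{i:z_i^*\ne0\}$,*

*(i)* $\sum_{i\in I}\gamma_{C_i^0}(z_i^*)=1$,

*(ii)* $\gamma_{C_i}(\bar x-p_i)=F(\bar x)$ *and* $\langle z_i^*,\bar x-p_i\rangle=\gamma_{C_i^0}(z_i^*)\,\gamma_{C_i}(\bar x-p_i)$ *for* $i\in I$,

*(iii)* $\sum_{i\in I}\langle z_i^*,\bar x\rangle=-\sigma_S\big(-\sum_{i\in I}z_i^*\big)$.

*Every such $z^*$ solves $(\widetilde D)$.*

**Proof.** By Theorem 4.1, $\bar x$ is optimal exactly when some feasible $z^*$ has dual value $F(\bar x)$, and such a $z^*$ is dual optimal. This happens exactly when (iii) holds and both inequalities in (8) are equalities at $\bar x$. Since $F(\bar x)>0$, these two equalities amount to (i) and (ii). □

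**Remark 4.1.** The hypothesis $v(P)>0$ is absent from Theorem 4.3 of the preprint version of [15], but it cannot be dropped. Take $n=2$, $X=S=\mathbb R$, $C_1=C_2=(-\infty,1]$ and $(p_1,p_2)=(0,1)$. Then $\bar x=0$ is optimal with value $0$. Condition (i) requires $z_1^*,z_2^*\ge0$ and $z_1^*+z_2^*=1$, whereas (iii) requires $z_1^*+z_2^*=0$. The results of Section 3 need no such hypothesis.

**Remark 4.2.** The duality theorem itself contains a separation theorem. Let $n=1$, $p_1=0$ and $S\cap\operatorname{int}C_1=\emptyset$. Then $v(P)\ge1$, and Theorem 4.1 yields $z^*\in X^*$ with $\sup_{c\in C_1}\langle z^*,c\rangle\le1\le\inf_{x\in S}\langle z^*,x\rangle$. In this sense the one non-elementary tool used above is unavoidable.
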